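\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Normal tail bounds for self-normalized sums and submodular statistics with overlapping witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Wang showed that a lower bound on the differences of a martingale yields self-normalized inequalities for its upper tail. We prove inequalities of this kind for sums of arbitrary nonnegative integrable functions of finitely many independent random variables. No martingale structure, dependency graph or higher moment is assumed. The variance is replaced by the sum of the products of those pairs of terms whose witnesses overlap. A witness is a set of coordinates that forces a term to be at least its observed value. It may have any size and may be chosen after seeing the data. The positive part of the centered, normalized sum has moments of every order $p\ge4$ no larger than those of the positive part of a standard normal variable. Its largest possible tail is $(1+o(1))(1-\Phi(x))$ as $x\to\infty$. The same holds for monotone submodular functions of increasing events on a finite product space. The method also gives a Bernstein type inequality for conditionally centered fields whose negative parts have bounded neighborhood sums. We give applications to adaptive algorithms, epidemics, random ranks, Poisson U-statistics and autoregressive fields.
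\end{abstract}

\begin{keyword}
self-normalized sums; exponential inequalities; van den Berg--Kesten--Reimer inequality; submodular functions
\MSC Primary 60E15; 60C05; 60F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent symmetric random variables, and write $S_n=\sum_i\xi_i$ and $[S]_n=\sum_i\xi_i^2$. Conditioning on the absolute values, as in Efron \cite{E69}, gives for all $x>0$,
\[
\PP\big(S_n>x\sqrt{[S]_n}\big)\le e^{-x^2/2}.
\]
Pinelis \cite{P94} replaced the right hand side by a constant multiple of the normal tail $1-\Phi(x)$. These bounds involve no unknown parameter.

For martingales, de la Pe\~na \cite{D99} and Bercu and Touati \cite{BT08} treated differences that are conditionally symmetric or heavy on left. Fan and Wang \cite{FW19} assumed instead that $\xi_i\ge-1$. They proved that for $b,x>0$ and $M\ge1$,
\begin{multline}\label{fw}
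\PP\Big(S_n\ge x\sqrt{[S]_n},\ b\le\sqrt{[S]_n}\le bM\Big)\\
\le\sqrt e\,\big(1+2(1+x)\log M\big)\exp\Big\{-\frac{x^2}{2(1+x/b)}\Big\}.
\end{multline}
Some restriction on $[S]_n$ is needed here, as the law of the iterated logarithm shows for a stopped random walk. For independent variables bounded from below it can be removed, by a theorem of Ming et al.\ \cite{M26}. See \cite{VT26,ZD26} for other recent finite-sample tests in that case.

Many sums of nonnegative terms have neither independent terms nor a useful martingale structure. Let $\omega_1,\dots,\omega_m$ be independent Bernoulli variables and $X_i=\prod_{e\in K_i}\omega_e$ for given sets $K_i$, as in subgraph counts. Put
\begin{equation}\label{q0}
S=\sum_iX_i,\qquad \mu=\E S,\qquad Q=\sum_{i,j:\,K_i\cap K_j\ne\emptyset}X_iX_j .
\end{equation}
Janson's inequality \cite{J90} states that
\begin{equation}\label{janson}
\PP\big(S-\mu<-x\sqrt{\E Q}\big)\le e^{-x^2/2}.
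\end{equation}
The corresponding bound for the upper tail is false in general.

Two kinds of upper tail bounds are closest to this work. The first concerns subfamilies whose overlaps are absent or uniformly bounded; see Erd\H{o}s and Tetali \cite{ET90}, Janson and Ruci\'nski \cite{JR04}, Chatterjee \cite{C12}, Warnke \cite{W17} and Baron and Kahn \cite{BK19}. In the disjoint case the events may be arbitrary, by the inequality of van den Berg and Kesten \cite{BK85} and Reimer \cite{R00}. The set $K_i$ is then a \emph{witness}, that is, a random set of coordinates whose values force the event. The second kind comes from Talagrand's convex distance inequality \cite{T95}. For any witnesses it gives
\begin{equation}\label{tal}
\PP\Big(S-\mathrm{Med}(S)>x\Big(\sum_{i,j}|K_i\cap K_j|\,X_iX_j\Big)^{1/2}\Big)\le2e^{-x^2/4}.
\end{equation}
This allows arbitrary overlaps, but a pair of terms is counted once for every coordinate that they share. The loss is unbounded when the witnesses are large.

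Our aim is to show that each overlapping pair need only be counted once. For \emph{any} nonnegative integrable functions $X_i$ of independent variables $\omega_1,\dots,\omega_m$, and any witnesses $K_i$, we prove that
\begin{equation}\label{intro}
\PP\big(S-\mu>x\sqrt Q\big)\le\frac{1.3}{x}\,e^{-x^2/2},\qquad x\ge\sqrt3 .
\end{equation}
The supremum of the left hand side over all models is asymptotic to $1-\Phi(x)$. Thus the upper tail counterpart of (\ref{janson}) holds once $\E Q$ is replaced by $Q$, even if every term depends on every coordinate. For increasing $X_i$ on a finite product space, the sum may be replaced by a submodular statistic, such as a rank. To our knowledge, no earlier inequality allows arbitrary overlaps of data-dependent witnesses without a cost for their size.

The proof uses Reimer's inequality, and a submodular version of the van den Berg--Kesten inequality, as a one-sided Stein--Chen identity. For fixed dependency structures, identities of this type go back to Chen \cite{C75}; see also \cite{C12}. We then integrate over the exponential parameter, as in the method of mixtures \cite{DKL07}. The test function is chosen so that the unwanted terms form a total derivative. This is why no window as in (\ref{fw}) appears.

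Section 2 states the main results and Section 3 gives applications. The proofs are in Section 4.

\section{Main results}

Let $\omega_1,\dots,\omega_m$ be independent random elements. For $K\subseteq[m]=\{1,\dots,m\}$, put $\F_K=\sigma(\omega_e:e\in K)$. Let $X_1,\dots,X_n$ be nonnegative, integrable and $\F_{[m]}$-measurable. Denote by $X_i^K\ge0$ the almost surely largest $\F_K$-measurable variable with $X_i^K\le X_i$. For discrete coordinates, it is the infimum of $X_i$ over the possible outcomes that agree with the observed one on $K$. We call $K$ a \emph{witness} for $X_i$ at a given outcome if $X_i^K=X_i$ there.

Let $r$ be a nondecreasing submodular function on the subsets of $[n]$, with $r(\emptyset)=0$. Submodular means that $r(I\cup I')+r(I\cap I')\le r(I)+r(I')$. For $u\in[0,\infty)^n$, set
\begin{equation}\label{psi}
\Psi(u)=\int_0^\infty r(\{i:u_i>t\})\,dt=\max_{c\in P_r}\sum_ic_iu_i ,
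\end{equation}
where $P_r=\{c\ge0:\sum_{i\in I}c_i\le r(I)\text{ for all }I\}$. The second equality is Edmonds' greedy theorem \cite{Ed70}. We study
\[
S=\Psi(X_1,\dots,X_n),\qquad\mu=\E S,
\]
under either of the following conditions.
\begin{itemize}
\item[(A)] $r(I)=|I|$, so that $S=\sum_iX_i$. Nothing more is assumed.
\item[(B)] Each $\omega_e$ takes finitely many real values, and each $X_i$ is a nondecreasing function of $(\omega_1,\dots,\omega_m)$. Any $r$ as above is allowed.
\end{itemize}

We allow a term to be used only in part, and to be spread over several sets. Let $\W$ be the random compact set of all vectors $w=(w_K)_{K\subseteq[m]}$ of the form
\[
w_K=\sum_i\rho_{iK}X_i^K,\qquad\rho_{iK}\ge0,\qquad\Big(\sum_K\rho_{iK}\Big)_{i\le n}\in P_r .
\]
For $w\in\W$, write
\[
|w|=\sum_Kw_K,\qquad d_K=\sum_{K':\,K'\cap K\ne\emptyset}w_{K'},\qquad Q(w)=\sum_Kw_Kd_K,
\]
and define
\[
R=\sup_{w\in\W}\frac{(|w|-\mu)_+}{\sqrt{Q(w)}} .
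\]
Here $0/0=0$. If $Q(w)=0$, then $|w|=w_\emptyset\le\mu$.

The main example is the following. Take a maximizer $c$ in (\ref{psi}) for $u=(X_i)$, and any witnesses $K_i$. The choice $\rho_{iK}=c_i\ind_{\{K=K_i\}}$ shows that almost surely, for all such choices at once,
\begin{equation}\label{main}
S-\mu\le R\sqrt Q,\qquad\text{where}\quad Q=\sum_{i,j:\,K_i\cap K_j\ne\emptyset}c_iX_i\,c_jX_j .
\end{equation}
Under (A) we take $c_i=1$, and $Q$ is given by (\ref{q0}).

Our main result compares $R$ with a standard normal variable $Z$.

\begin{theorem}\label{th1}
Assume (A) or (B). Then for all $t\ge0$,
\begin{equation}\label{comp}
\E\big[R\,(R^2-t^2)_+^{3/2}\big]\le\E\big[Z_+(Z_+^2-t^2)_+^{3/2}\big]=\frac32e^{-t^2/2}.
\end{equation}
Consequently $\E R^p\le\E Z_+^p$ for all $p\ge4$, and for all $x\ge\sqrt3$,
\begin{equation}\label{tail}
\PP(R\ge x)\le\frac{e^{3/2}}{2\sqrt3}\,\frac{e^{-x^2/2}}{x}\le\frac{1.3}{x}\,e^{-x^2/2}.
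\end{equation}
\end{theorem}

Together with (\ref{main}), this proves (\ref{intro}). For instance, $S-2.22\sqrt Q$ is a $95\%$ lower confidence bound for $\mu$ in every model satisfying (A) or (B).

The moment bounds cannot be improved. Let $X_i=\omega_i$ be Bernoulli variables with mean $n^{-1/2}$, and $K_i=\{i\}$. Then $Q=S$, and
\begin{equation}\label{clt}
(S-\mu)_+/\sqrt Q\to Z_+\quad\text{in law as }n\to\infty .
\end{equation}
There is no analogue for the lower tail, since $S$ and $Q$ may both vanish with probability close to one while $\mu>0$.

When $S$ is much larger than $\mu$, the next bound has a better exponent. With the convention that $\log(1+\lambda d)/d=\lambda$ at $d=0$, put
\[
G^*=\sup_{\lambda\ge0}\,\max_{w\in\W}\Big\{\sum_Kw_K\frac{\log(1+\lambda d_K)}{d_K}-\lambda\mu\Big\}.
\]

\begin{theorem}\label{th2}
Assume (A) or (B). Then $\PP(G^*\ge t)\le\frac12e^{3-t}$ for all $t\ge3$. Moreover, every $w\in\W$ with $|w|>\mu$ satisfies
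\begin{equation}\label{ben}
G^*\ge\frac{|w|^2}{Q(w)}\Big(\log\frac{|w|}{\mu}-1+\frac{\mu}{|w|}\Big).
\end{equation}
\end{theorem}

Suppose that $S$ counts events and that $k>\mu$ of them occur with disjoint nonempty witnesses. Then we may take $|w|=Q(w)=k$, and (\ref{ben}) gives the Poisson exponent $k\log(k/\mu)-k+\mu$. Up to a constant factor in the probability, Theorem \ref{th2} thus extends the bound for disjoint occurrences in \cite[Theorem 11]{W17} to arbitrary overlaps.

Let $\beta(x)$ be the supremum of $\PP(R\ge x)$ over all $m$, all $n$ and all models satisfying (A) or (B). The next theorem determines its asymptotics.

\begin{theorem}\label{th3}
There is an absolute constant $C$ such that for all $x\ge2$,
\[
1\le\frac{\beta(x)}{1-\Phi(x)}\le1+C\,\frac{\sqrt{\log x}}{x}.
\]
\end{theorem}

So the dependence between the terms and the optimization over witnesses together cost only a factor $1+o(1)$. We do not know whether $\beta(x)=1-\Phi(x)$ for all large $x$.

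The normalizer $Q$ is not centered, so it can exceed the variance considerably when the terms are nearly constant. Our last result treats centered variables bounded from below. It requires a fixed graph, but no underlying independence. Let $\sim$ be a reflexive symmetric relation on $[n]$, and write $z^\pm=\max(\pm z,0)$.

\begin{theorem}\label{th4}
Let $b>0$, and let $\xi_1,\dots,\xi_n$ be integrable random variables such that for all $i$,
\[
\E[\xi_i\mid\xi_j,\ j\not\sim i]\le0\qquad\text{and}\qquad\sum_{j:\,j\sim i}\xi_j^-\le b .
\]
Put $S_n=\sum_i\xi_i$ and $V_n=\sum_{i,j:\,i\sim j}(\xi_i\xi_j)^+$. Then for all $x\ge\sqrt3$,
\[
\PP\big(S_n\ge x\sqrt{V_n}+5bx^2\big)\le\frac{1.3}{x}\,e^{-x^2/2}.
\]
\end{theorem}

If $\sim$ is equality and $\xi_i\ge-1$, then $V_n=[S]_n$ and $b=1$. This is the setting of \cite{M26}. General martingales are not covered, because the conditioning involves later variables as well as earlier ones. Central limit theorems for conditionally centered fields were proved by Comets and Jan\v{z}ura \cite{CJ98} and Deb \cite{De25}. For self-normalized moderate deviations under local dependence, see \cite{LD26}.

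\section{Applications}

\subsection{A Bernstein inequality for adaptive algorithms}

Assume (A). Suppose that $X_i$ is computed by an algorithm that inspects coordinates one at a time, and let $K_i$ be the set that it reads. Formally, we assume that $\ind_{\{K_i=K\}}$ and $X_i\ind_{\{K_i=K\}}$ are $\F_K$-measurable for every $K$. Then $K_i$ is a witness. Define $Q$ by (\ref{q0}). For $b>0$, let $S^{(b)}$ be the maximum of $\sum_{i\in I}X_i$ over the sets $I\subseteq[n]$ such that
\begin{equation}\label{light}
\sum_{j\in I:\,K_j\cap K_i\ne\emptyset}X_j\le b\qquad\text{for all }i\in I .
\end{equation}

\begin{theorem}\label{th5}
If $v=\E Q<\infty$, then for all $b,x>0$,
\[
\PP\big(S^{(b)}\ge\mu+x\sqrt v+2bx^2\big)\le2\beta(x).
\]
\end{theorem}

The variance term is the same as in Janson's inequality (\ref{janson}). For a fixed dependency relation, Warnke \cite[Theorem 9]{W17} obtained a Bernstein bound with variance term $b\mu$. If $I=[n]$ always satisfies (\ref{light}), then $S^{(b)}=S$ and $v\le b\mu$.

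\subsection{Standard errors with random clusters}

Consider an epidemic among $m$ individuals. The variable $\omega_e$ specifies whether $e$ is infected from outside, and whom $e$ would infect if infected. The $\omega_e$ are independent, with arbitrary laws. Let $N$ be the final number of cases. Split the cases in any way into transmission trees, each rooted at an individual infected from outside. Let $N_1,N_2,\dots$ be the sizes of these trees.

The path from a root to a case is a witness for that case. Two such paths meet exactly when they lie in the same tree. Hence (\ref{main}) gives the following result.

\begin{theorem}
For all $x>0$,
\[
\PP\Big(N-\E N>x\Big(\sum_kN_k^2\Big)^{1/2}\Big)\le\beta(x).
\]
\end{theorem}

The clusters here are produced by the epidemic and compete for the same individuals, so they are neither fixed nor independent. A chain of $\ell$ cases contributes $\ell^2$ to our normalizer, and more than $\ell^3/3$ to the one in (\ref{tal}).

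\subsection{Ranks and submodular functions}

Let the $\omega_e$ be Bernoulli variables, let $A_1,\dots,A_n$ be increasing events, and let $a_1,\dots,a_n$ be vectors over any field. Let $S$ be the rank of $\{a_i:A_i\text{ occurs}\}$. Choose a basis among these vectors and a witness for each corresponding event. Let $Q$ be the number of ordered pairs of basis elements, equal or not, whose witnesses meet. The rank function is submodular, so (B) holds, and (\ref{main}) applies with $c$ the indicator of the basis.

\begin{theorem}
For all $x>0$, $\PP(S-\E S>x\sqrt Q)\le\beta(x)$.
\end{theorem}

An example is the dimension of the subspace of the cycle space spanned by the triangles of a random graph with independent edges. The same bound holds for $S=r(\{e:\omega_e=1\})$ with any nondecreasing submodular $r$ such that $r(\emptyset)=0$. In that case $Q$ is the sum of the squared increments of $r$ when the present elements are added in any order. Unlike the Chernoff bounds in \cite{V10}, it requires no a priori bound on these increments.

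\subsection{Poisson U-statistics}

Let $\eta$ be a Poisson process on $\mathbb R^d$ with finite atomless intensity. Let $f\ge0$ be a measurable function on the nonempty finite subsets of $\mathbb R^d$. Put
\[
U=\sum_{\emptyset\ne\alpha\subseteq\eta}f(\alpha),\qquad
\widehat V=\sum_{\alpha,\alpha'\subseteq\eta:\ \alpha\cap\alpha'\ne\emptyset}f(\alpha)f(\alpha').
\]

\begin{theorem}\label{th6}
If $\E U<\infty$, then $\PP\big(U-\E U>x\widehat V^{1/2}\big)\le\beta(x)$ for all $x>0$.
\end{theorem}

By the Mecke formula, $\E\widehat V=\mathrm{Var}(U)$. So here the normalizer is an unbiased estimator of the variance. For tail bounds under further conditions on the kernel, see \cite{BP16,BG24}.

\subsection{Autoregressive fields}

Let $Y_1,\dots,Y_n\ge0$ be integrable variables on the vertices of a graph with maximum degree $D$. Let $\Sigma_i$ be the sum of $Y_j$ over the neighbors $j\ne i$ of $i$. Assume that for some $\alpha>0$ and $\theta\ge0$,
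\[
\E[Y_i\mid Y_j,\ j\ne i]\le\alpha+\theta\,\Sigma_i\qquad\text{for all }i .
\]
Put $\xi_i=Y_i/(\alpha+\theta\Sigma_i)-1\ge-1$, and let $i\sim j$ when $i$ and $j$ are equal or adjacent. If $j\not\sim i$, then $\xi_j$ is a function of $(Y_k)_{k\ne i}$. Hence Theorem \ref{th4} applies with $b=D+1$. It gives a finite-sample one-sided test for $(\alpha,\theta)$ without any stationarity or mixing assumption.

\section{Proofs of Theorems}

\subsection{Preliminary lemmas}

A \emph{system} is a family $F=(F(J))_{J\subseteq[m]}$ of nonnegative integrable variables such that $F(J)$ is $\F_J$-measurable and $F(J)\le F([m])$. Under (B) we also require each $F(J)$ to be nondecreasing in the coordinates. With $K^c=[m]\setminus K$, define
\[
\LL F=\max_{w\in\W}\sum_Kw_KF(K^c)-\mu F([m]).
\]

\begin{lemma}\label{le1}
Assume (A) or (B). Then $\E[\LL F]\le0$ for every system $F$.
\end{lemma}

Case (A) is a functional form of Reimer's inequality; compare Goldstein and Rinott \cite{GR07}. In case (B) we adapt the splitting of coordinates from \cite{BK85}.

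\medskip\noindent Proof.
Put $u_i=\max_KX_i^KF(K^c)$. By (\ref{psi}), the maximum in $\LL F$ is at most $\Psi(u)$. So it suffices to prove that
\begin{equation}\label{bkr}
\E\Psi(u)\le\mu\,\E F([m]).
\end{equation}

Assume (A). Reimer's theorem \cite{R00} states that $\PP(A\,\square\,B)\le\PP(A)\PP(B)$ for all events in a finite product probability space. Here $A\,\square\,B$ is the set of outcomes for which there is a $K$ such that the coordinates in $K$ force $A$ and those in $K^c$ force $B$. It follows that for any events $A_K,B_K\in\F_K$,
\begin{equation}\label{reimer}
\PP\Big(\bigcup_K(A_K\cap B_{K^c})\Big)\le\PP\Big(\bigcup_KA_K\Big)\,\PP\Big(\bigcup_KB_K\Big).
\end{equation}
This extends to arbitrary factor spaces. Indeed, approximate $A_K$ and $B_K$ in probability by finite unions of rectangles in the coordinates $K$. The sides of these rectangles generate a finite partition of each factor, so the finite case applies, and we pass to the limit.

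Now take $A_K=\{X_i^K>s\}$ and $B_K=\{F(K)>t\}$. The integral over $s,t>0$ of the indicator of the union on the left of (\ref{reimer}) is at least $u_i$. Hence $\E u_i\le\E X_i\,\E F([m])$. Summing over $i$ gives (\ref{bkr}).

Assume (B). The $X_i^K$ are then nondecreasing. By (\ref{psi}), $\Psi$ is nondecreasing and positively homogeneous, and
\begin{equation}\label{sub}
\Psi(u\vee u')+\Psi(u\wedge u')\le\Psi(u)+\Psi(u').
\end{equation}
For two outcomes $y,z$, put $u_i(y,z)=\max_KX_i^K(y)\,F(K^c)(z)$. Fix all their coordinates except $y_e=s$ and $z_e=t$. Separating the sets $K$ that contain $e$ from the others, we can write $u(y,z)=p(s)\vee q(t)$ with nondecreasing vector functions $p$ and $q$.

For $s\le t$, the vectors $p(s)\vee q(t)$ and $p(t)\vee q(s)$ have maximum $p(t)\vee q(t)$. Their minimum is at least $p(s)\vee q(s)$. By (\ref{sub}), the function $\chi(s,t)=\Psi(p(s)\vee q(t))$ therefore satisfies
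\[
\chi(s,s)+\chi(t,t)\le\chi(s,t)+\chi(t,s).
\]
If $\omega'$ is an independent copy of $\omega=(\omega_e)$, this gives $\E\chi(\omega_e,\omega_e)\le\E\chi(\omega_e,\omega'_e)$. Replacing the coordinates of the second argument one at a time, we obtain
\[
\E\Psi(u(\omega,\omega))\le\E\Psi(u(\omega,\omega'))\le\E\big[S(\omega)\,F([m])(\omega')\big],
\]
which is (\ref{bkr}). \hfill\qed

\begin{lemma}\label{le2}
Let $x>0$, $a\ge0$ and $p(s)=sx-s^2/2$. Then
\[
2\int_0^{2x}p(s)\,(p(s)-a)_+\frac{ds}{s}=\frac23\,x\,(x^2-2a)_+^{3/2}.
\]
\end{lemma}

\noindent Proof.
We have $2p(s)/s=2x-s$, and $p$ is symmetric about $s=x$. So the left hand side equals $x\int_{\mathbb R}((x^2-t^2)/2-a)_+\,dt$, which is the right hand side. \hfill\qed

\medskip
The following facts are used throughout.

\smallskip\noindent\emph{The test function.} Let $g(t)=e^t$ for $t\le0$ and $g(t)=1+t$ for $t\ge0$. It is positive, increasing and convex, and
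\begin{equation}\label{g}
g'(t)=\min(e^t,1),\qquad g(t)-g'(t)=t_+ .
\end{equation}

\smallskip\noindent\emph{Deletion.} The set $\W$ is closed under decreasing any coordinate to a nonnegative value. Let $\W_J$ consist of the $w\in\W$ with $w_K=0$ unless $K\subseteq J$. It is determined by the $X_i^K$ with $K\subseteq J$, and it grows with them and with $J$. Hence the maxima over $\W_J$ of a fixed nonnegative continuous function form a system, provided that they are integrable. If $w\in\W$ and we set to zero all $w_{K'}$ with $K'\cap K\ne\emptyset$, we get an element of $\W_{K^c}$. This deletion lowers $|w|$ by $d_K$. It increases neither $Q(w)$ nor any $d_{K'}$.

\smallskip\noindent\emph{Derivatives of maxima.} The maxima considered below are locally Lipschitz in the parameter $\lambda$. Each lies above the function given by a maximizer and touches it at that $\lambda$. So their first derivatives agree wherever the maximum is differentiable.

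\smallskip\noindent\emph{The degenerate case.} Let $s_0=\Psi(X_1^\emptyset,\dots,X_n^\emptyset)$, a constant with $s_0\le S$. Every $w\in\W$ has $|w|\le S$ and $w_\emptyset\le s_0$. If $s_0=\mu$, then $S=\mu$ almost surely and $R=G^*=0$. In proving Theorems \ref{th1}--\ref{th3}, we may therefore assume that $\varepsilon=\mu-s_0>0$.

\subsection{Proof of Theorem \ref{th1}}

For $\lambda\ge0$, define
\[
H_\lambda(J)=\max_{w\in\W_J}\Big\{\lambda(|w|-\mu)-\frac{\lambda^2}{2}Q(w)\Big\},\qquad H=H_\lambda=H_\lambda([m]).
\]
Then $H_0=0$ and $\sup_\lambda H_\lambda=R^2/2$. Since $Q(w)\ge\sum_{K\ne\emptyset}w_K^2$, we also have
\begin{equation}\label{decay}
H_\lambda\le2^{m-1}-\varepsilon\lambda .
\end{equation}
In particular, the supremum is attained.

Fix $a\ge0$. Put $L=H_\lambda-a$ and $F_\lambda(J)=g(H_\lambda(J)-a)$. Let $\lambda>0$ be a point where $H$ is differentiable, let $w$ be a maximizer there, and put $T=|w|-\mu$. Then
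\[
H'=T-\lambda Q(w),\qquad T=\frac{2H}{\lambda}-H' .
\]
By deletion, $H_\lambda(K^c)\ge H_\lambda-\lambda d_K$. The convexity of $g$ and (\ref{g}) now give
\begin{align*}
\LL F_\lambda&\ge\sum_Kw_K\,g(L-\lambda d_K)-\mu g(L)\ \ge\ Tg(L)-\lambda Q(w)g'(L)\\
&=TL_++g'(L)H'\ =\ \frac{2HL_+}{\lambda}+\frac{d}{d\lambda}\Big(g(L)-\frac12L_+^2\Big).
\end{align*}
The last term has integral $-e^{-a}$ over $(0,\infty)$. By (\ref{decay}), $\LL F_\lambda$ is bounded from below by a deterministic integrable function of $\lambda$. Thus Fubini's theorem and Lemma \ref{le1} yield
\begin{equation}\label{local}
\E\int_0^\infty2H_\lambda(H_\lambda-a)_+\frac{d\lambda}{\lambda}\le e^{-a}.
\end{equation}

If $R>0$, let $w^*$ attain the supremum defining $R$, and put $s=\lambda\sqrt{Q(w^*)}$. Then $H_\lambda\ge sR-s^2/2$. The function $h\mapsto h(h-a)_+$ is nonnegative and nondecreasing, and $d\lambda/\lambda=ds/s$. By Lemma \ref{le2}, the integral in (\ref{local}) is at least $\frac23R(R^2-2a)_+^{3/2}$. Taking $a=t^2/2$ bounds the left hand side of (\ref{comp}) by $\frac32e^{-t^2/2}$. The substitution $y^2=z^2-t^2$ shows that the normal expectation in (\ref{comp}) equals $e^{-t^2/2}\,\E Z_+^4=\frac32e^{-t^2/2}$.

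The moment bound for $p=4$ is the case $t=0$. For $p>4$, integrate (\ref{comp}) against $t^{p-5}dt$ and use homogeneity. Finally, (\ref{tail}) follows from Markov's inequality with $t^2=x^2-3$. \hfill\qed

\subsection{Proof of Theorem \ref{th2}}

Let $G_\lambda(w)$ be the expression in braces in the definition of $G^*$. Put $G_\lambda(J)=\max_{w\in\W_J}G_\lambda(w)$ and $G=G_\lambda([m])$. The function
\[
d\longmapsto\frac{\log(1+\lambda d)}{d}=\int_0^\lambda\frac{ds}{1+sd}
\]
is nonincreasing and convex. For $|w|>\mu$, Jensen's inequality gives
\[
G_\lambda(w)\ge\frac{|w|^2}{Q(w)}\log\Big(1+\frac{\lambda Q(w)}{|w|}\Big)-\lambda\mu .
\]
Maximizing over $\lambda$ proves (\ref{ben}).

Since $d_K\ge w_K$ for $K\ne\emptyset$, we have $G\le2^m\log(1+\lambda S)-\varepsilon\lambda$. So $G^*$ is attained at a smallest point $\lambda^*<\infty$. Moreover, $-S^2\le\partial_\lambda^2G_\lambda(w)\le0$, so $G+\lambda^2S^2/2$ is convex in $\lambda$. Consequently $G$ has a second order expansion at almost every point, and its right derivative satisfies $dG'\ge G''d\lambda$ as measures. At such a point, any maximizer $w$ has $G''\ge\partial_\lambda^2G_\lambda(w)$. Therefore
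\begin{equation}\label{der}
G'=\sum_K\frac{w_K}{1+\lambda d_K}-\mu,\qquad(-G'')_+\le\sum_K\frac{w_Kd_K}{(1+\lambda d_K)^2}.
\end{equation}

Fix $a\ge0$. Put $L=G-a$ and $F_\lambda(J)=g(G_\lambda(J)-a)$. For $\lambda$ and $w$ as in (\ref{der}), write
\[
\ell_K=\log(1+\lambda d_K),\qquad h_K=\ell_K/d_K,\qquad s_K=\sum_{K':\,K'\cap K\ne\emptyset}w_{K'}h_{K'} .
\]
Deletion can only increase the remaining $h_{K'}$, so $G_\lambda(K^c)\ge G-s_K$. With $\gamma_K=g'(L-\ell_K)$, convexity gives
\begin{align*}
\sum_Kw_K\big(g(L-s_K)-g(L-\ell_K)\big)&\ge\sum_Kw_K\gamma_K(\ell_K-s_K)\\
&=\frac12\sum_{K\cap K'\ne\emptyset}w_Kw_{K'}(\gamma_K-\gamma_{K'})(h_K-h_{K'}).
\end{align*}
The last sum is nonnegative, because $\gamma_K$ and $h_K$ are both nonincreasing functions of $d_K$. Hence $\LL F_\lambda\ge\sum_Kw_Kg(L-\ell_K)-\mu g(L)$.

For $\ell\ge0$, (\ref{g}) gives
\[
e^\ell g(L-\ell)-g(L)=\int_0^\ell e^s(L-s)_+ds\ge\int_0^\ell e^{-s}(L-s)_+ds\ge(1-e^{-\ell})(L-1)_+ .
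\]
The last step is Jensen's inequality, since the exponential law conditioned on $[0,\ell]$ has mean at most $1$. Taking $\ell=\ell_K$ and using (\ref{der}), we obtain
\begin{equation}\label{pois}
\LL F_\lambda\ge g(L)G'+k(\lambda)(-G'')_+,\qquad k(\lambda)=\lambda(L-1)_+ .
\end{equation}

On any interval $[0,\Lambda]$, the first term has integral at least $-\int_{-\infty}^{-a}g(t)\,dt=-e^{-a}$. For the second term, integrate by parts, using $k(0)=0$ and $G'(\lambda^*)\le0$:
\begin{align*}
\int_0^{\lambda^*}k\,(-G'')_+\,d\lambda&\ge-\int_{(0,\lambda^*]}k\,dG'\ \ge\ \int_0^{\lambda^*}k'G'\,d\lambda\\
&=\int_0^{\lambda^*}\big((L-1)_+G'+\lambda\ind_{\{L>1\}}G'^2\big)d\lambda\ \ge\ \frac12(G^*-a-1)_+^2 .
\end{align*}
On $[0,\Lambda]$ we have $\LL F_\lambda\ge-\mu(1+\Lambda S)$, so Fubini's theorem applies. Lemma \ref{le1} and (\ref{pois}) give
\[
\E\big[(G^*-a-1)_+^2\ind_{\{\lambda^*\le\Lambda\}}\big]\le2e^{-a}.
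\]
Let $\Lambda\to\infty$, take $a=t-3$, and apply Markov's inequality. \hfill\qed

\subsection{Proof of Theorem \ref{th3}}

The lower bound follows from (\ref{clt}). For the upper bound it suffices to consider large $x$. We keep the notation $H_\lambda(J)$ from the proof of Theorem \ref{th1} and put $H^*=R^2/2$. The letter $C$ denotes absolute constants.

\smallskip\noindent\emph{Step 1.} We show that for $a\ge0$,
\begin{equation}\label{step1}
\E g(H^*-a)\le e^{-a}\big(\sqrt{a/\pi}+C\big).
\end{equation}
The function $L\mapsto\Gamma(5/2)^{-1}\int_0^\infty e^{-s}(L+s)_+^{3/2}ds$ is convex and equals $e^L$ for $L\le0$. It therefore dominates $g$, and
\[
\E g(H^*-a)\le\frac{e^{-a}}{\Gamma(5/2)}\int_{-\infty}^ae^t\,\E(H^*-t)_+^{3/2}\,dt .
\]
Inequality (\ref{comp}) can be written as $\E[\sqrt{H^*}(H^*-t)_+^{3/2}]\le\frac38e^{-t}$ for $t\ge0$. So the integrand is at most $\frac38t^{-1/2}$ for $t>0$. The integral over $t\le0$ is at most $C$, because $\E(H^*)^2\le\frac38$. Since $\Gamma(5/2)=\frac34\sqrt\pi$, this proves (\ref{step1}).

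\smallskip\noindent\emph{Step 2.} Define
\[
\overline H_\lambda(J)=\max_{\nu\ge\lambda}H_\nu(J),\qquad F_\lambda(J)=g'\big(\overline H_\lambda(J)-a\big).
\]
This is again a system. Write $\overline H=\overline H_\lambda([m])$ and $L=\overline H-a$. Let $(\nu,w)$ attain $\overline H$, and put $T=|w|-\mu$ and $\delta_K=\nu d_K$. By deletion, $\overline H_\lambda(K^c)\ge\overline H-\delta_K$. Also $g'(L-\delta)\ge g'(L)(1-(\delta-L_+)_+)$ for $\delta\ge0$. Hence
\begin{equation}\label{run}
\LL F_\lambda\ge g'(L)\Big(T-\sum_Kw_K(\delta_K-L_+)_+\Big)\ge g'(L)\big(T-\nu Q(w)\big).
\end{equation}

Let $(\lambda^*,w^*)$ attain $H^*$, with $\lambda^*=0$ if $R=0$. For almost every $\lambda>\lambda^*$ we have $T-\nu Q(w)\ge\overline H'$. Indeed, if $\nu=\lambda$, the two sides are equal. If $\nu>\lambda$, the left side vanishes, while $\overline H$ is nonincreasing. Therefore
\[
\int_{\lambda^*}^\infty\LL F_\lambda\,d\lambda\ge-g(H^*-a).
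\]

For $0<\lambda<\lambda^*$, use (\ref{run}) with $(\nu,w)=(\lambda^*,w^*)$. Then $T=\lambda^*Q(w^*)$ and $\lambda^*T=R^2$. In particular, $\LL F_\lambda\ge0$ on this interval. If $H^*\ge a+\kappa$ for some $\kappa>0$, the inequality $(\delta-\kappa)_+\le\delta^2/(4\kappa)$ gives more:
\[
\int_0^{\lambda^*}\LL F_\lambda\,d\lambda\ge R^2-\frac{B}{4\kappa},\qquad B=\lambda^*\sum_Kw^*_K\delta_K^2 .
\]

\smallskip\noindent\emph{Step 3.} We bound $B$ by means of Theorem \ref{th2}. If $\lambda^*>0$ and $w_K^*>0$, then $\delta_K\le1$, since otherwise decreasing $w_K^*$ would increase the maximum $H^*$. For $0\le\delta\le1$ we have $\log(1+\delta)\ge\delta-\delta^2/2+\delta^3/6$. Hence $G^*\ge H^*+B/6$.

Choose $\kappa=\sqrt{\log x}/x$ and $a=x^2/2-\kappa$, and consider the event
\[
A=\{R\ge x,\ G^*<x^2/2+3\log x\}.
\]
On $A$ we have $B\le18\log x$, so $B/(4\kappa)\le\frac92\kappa x^2$. By Step 2,
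\[
\int_0^\infty\LL F_\lambda\,d\lambda\ge x^2\Big(1-\frac92\kappa\Big)\ind_A-g(H^*-a).
\]
Take expectations, using Lemma \ref{le1} and (\ref{decay}). With (\ref{step1}) and Theorem \ref{th2}, we obtain for large $x$,
\[
\PP(R\ge x)\le\frac{e^{\kappa}\,(x/\sqrt{2\pi}+C)}{x^2(1-9\kappa/2)}\,e^{-x^2/2}+\frac{e^3}{2x^3}\,e^{-x^2/2}\le(1+C\kappa)(1-\Phi(x)).
\]
This is the claimed bound. \hfill\qed

\subsection{Proof of Theorem \ref{th4}}

Put $\Lambda=2/(5b)$. For $0\le\lambda\le\Lambda$, let
\[
\tau=\frac\lambda\Lambda,\qquad y=\frac{\lambda}{1-3b\lambda/2},\qquad\phi=\frac{\lambda y}{2}.
\]
Then $by\le1$, $\lambda+2b\phi\le y$ and $\phi'=y+\frac34by^2\ge\lambda$. For $z\in\mathbb R^n$, put $q(z)=\sum_{i,j:\,i\sim j}z_iz_j$ and redefine
\[
H_\lambda(z)=\max_{0\le w\le z^+}\Big\{\lambda\sum_i(w_i-z_i^-)-\phi\,\big(q(w)+q(z^-)\big)\Big\}.
\]
Let $\xi^{(i)}$ be the vector $\xi=(\xi_j)$ with the coordinates $j\sim i$ replaced by zero. Fix $a\ge0$, and set
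\[
D_\lambda=\sum_i\xi_i\,g\big(H_\lambda(\xi^{(i)})-a\big).
\]
The factor multiplying $\xi_i$ is a function of $\xi^{(i)}$ with values between $0$ and $1+\Lambda\sum_{j\not\sim i}\xi_j^+$. Also $\E[\,|\xi_i|\mid\xi^{(i)}]\le2b$. Hence $\E|D_\lambda|$ is bounded on $[0,\Lambda]$, and $\E D_\lambda\le0$.

Write $H=H_\lambda(\xi)$ and $L=H-a$. At a point where $H$ is differentiable, take a maximizer $w$ and put
\[
T=\sum_i(w_i-\xi_i^-),\quad V=q(w)+q(\xi^-),\quad d_i=\sum_{j\sim i}w_j,\quad b_i=\sum_{j\sim i}\xi_j^-\le b .
\]
We claim that
\begin{equation}\label{two}
H-\lambda d_i\le H_\lambda(\xi^{(i)})\le H+yb_i .
\end{equation}
The first inequality follows by deleting the coordinates $j\sim i$ of $w$. For the second, use a maximizer for $\xi^{(i)}$ as a candidate for $\xi$. Restoring the deleted negative coordinates lowers the linear term by $\lambda b_i$. It raises the quadratic form by at most $2\sum_{j\sim i}\xi_j^-b_j\le2bb_i$. The total loss is at most $(\lambda+2b\phi)b_i\le yb_i$.

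For $s\ge0$ we have $g(L-s)\ge g(L)-sg'(L)$ and $g(L+s)\le g(L)+(e^s-1)g'(L)$. Since $e^s\le1+s+\frac34s^2$ on $[0,1]$, we also have $e^{yb_i}-1\le\phi'b_i$. Apply the lower bound in (\ref{two}) to the positive $\xi_i$, using $\xi_i^+\ge w_i$, and the upper bound to the negative $\xi_i$. This gives
\begin{equation}\label{D}
D_\lambda\ge Tg(L)-\phi'Vg'(L)=TL_++g'(L)H' .
\end{equation}

From $H=\lambda T-\phi V$ and $H'=T-\phi'V$, we find that $H/\lambda-H'\ge0$ and
\[
T=\frac H\lambda+\Big(1-\frac{3b\lambda}2\Big)\Big(\frac H\lambda-H'\Big)\ge(2-\tau)\frac H\lambda-(1-\tau)H' .
\]
Integration by parts and $L\le H$ give
\[
\int_0^\Lambda(1-\tau)H'L_+\,d\lambda=\frac1{2\Lambda}\int_0^\Lambda L_+^2\,d\lambda\le\int_0^\Lambda\frac\tau2\,HL_+\frac{d\lambda}{\lambda}.
\]
The last term in (\ref{D}) has integral at least $-e^{-a}$. Integrating (\ref{D}) and taking expectations, we obtain
\begin{equation}\label{local2}
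\E\int_0^\Lambda2\Big(1-\frac{3\tau}4\Big)HL_+\frac{d\lambda}{\lambda}\le e^{-a}.
\end{equation}

Put $M=\sqrt{V_n}+5bx$, and suppose that $S_n\ge xM$. For $0<s<2x$, take $\lambda=s/M$, so that $\tau=5bs/(2M)\le1$. Then
\[
\phi V_n=\frac{s^2V_n}{2M(M-3bs/2)}\le\frac{s^2\sqrt{V_n}}{2M}=\frac{s^2}2-\tau sx .
\]
Since $V_n=q(\xi^+)+q(\xi^-)$, the candidate $w=\xi^+$ gives $H\ge(1+\tau)p(s)$, where $p(s)=sx-s^2/2$. Thus $HL_+\ge(1+\tau)^2p(s)(p(s)-a)_+$. Moreover, $(1-3\tau/4)(1+\tau)^2\ge1$ on $[0,1]$. The integrand in (\ref{local2}) is always nonnegative, so Lemma \ref{le2} yields
\[
\frac23\,x\,(x^2-2a)_+^{3/2}\;\PP(S_n\ge xM)\le e^{-a}.
\]
Taking $a=(x^2-3)/2$ completes the proof. \hfill\qed

\subsection{Proof of Theorem \ref{th5}}

Put $Y_{ij}=X_iX_j\ind_{\{K_i\cap K_j\ne\emptyset\}}$. These variables have total mean $v$. The set $K_i\cup K_j$ is a witness for $Y_{ij}$, because $Y_{ij}\ind_{\{K_i=K,\,K_j=K'\}}$ is $\F_{K\cup K'}$-measurable. Let $R'$ be the variable $R$ of the family $(Y_{ij})$.

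Let $I$ satisfy (\ref{light}), and put $q=\sum_{i,j\in I}Y_{ij}$. Using only the terms in $I$, we get
\[
\sum_{i\in I}X_i\le\mu+R\sqrt q .
\]
Fix $i,j\in I$. The terms $X_k$, $k\in I$, for which $K_k$ meets $K_i\cup K_j$ have sum at most $2b$. For each of them, $\sum_{l\in I}Y_{kl}\le bX_k$. By symmetry, the $Y_{kl}$ with $k,l\in I$ whose witnesses meet $K_i\cup K_j$ have sum at most $4b^2$. Hence $q\le v+2bR'\sqrt q$, which gives $\sqrt q\le\sqrt v+2bR'$. Therefore
\[
S^{(b)}\le\mu+R\sqrt v+2bRR' .
\]
The event in the theorem thus implies $R\ge x$ or $R'\ge x$. \hfill\qed

\subsection{Proof of Theorem \ref{th6}}

Take a finite Borel partition of $\mathbb R^d$, and let $\omega_e$ be the restriction of $\eta$ to the cell $e$. For each set $K$ of cells, let $X_K$ be the sum of $f(\alpha)$ over the $\alpha\subseteq\eta$ that occupy exactly the cells in $K$. Then $U=\sum_KX_K$, and $K$ is a witness for $X_K$. If no cell contains two points of $\eta$, then $Q=\widehat V$. By (\ref{main}),
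\[
\PP\big(U-\E U>x\widehat V^{1/2}\big)\le\beta(x)+\PP(\text{some cell contains two points of }\eta).
\]
Since $\eta$ is almost surely finite and simple, the last probability tends to zero along a refining sequence of partitions that separates points. \hfill\qed

\end{document}
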